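# Distributional Model Equivalence from Finitely Many Policies and Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a model must get right in order to support risk-sensitive planning. Kastner, Erdogdu and Farahmand showed that a model which reproduces the return distributions of all stationary policies preserves optimal stationary policies under any risk measure. For finite Markov decision processes with bounded rewards, we strengthen this theorem in three ways. First, it is enough to check $|\mathcal X||\mathcal A|$ random policies, a number which is optimal up to an additive $2|\mathcal A|$. Second, checking twice as many time-dependent policies guarantees optimal planning among all history-dependent policies, which checking every stationary policy does not. Third, when only $k$ moments are matched, we determine the worst-case planning loss for every spectral risk measure and every $k$, up to universal constants. For the conditional value at risk at level $\tau\le 1/2$, the loss is of order $\min\{1,\log(1/\tau)/k\}$ times the range of the return.

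## 1 Introduction

A model-based agent chooses its behaviour by planning in a learnt approximation of its environment. Such a model is rarely correct in every respect, so it matters which errors affect the resulting decisions. For the expected return, this is the subject of value-aware model learning (Farahmand et al., 2017) and value equivalence (Grimm et al., 2020, 2021).

Kastner et al. (2023) extended this programme to risk-sensitive objectives. Their main theorem assumes that the model matches the entire return distribution of each of a continuum of stationary policies. Their tabular algorithm matches a few moments for a finite random set of policies. They leave open what is lost by sampling the policies, and what is lost when the matched statistics do not determine the risk measure. Their conclusion is also confined to stationary policies, although risk-sensitive optimal behaviour generally depends on the history.

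We therefore ask: *how many policies and how many moments must a model match for risk-sensitive plans to carry over to the environment?* Our contributions are as follows.

- We show that a model can match the return distributions of all stationary policies, and yet have every one of its optimal history-dependent policies be suboptimal in the environment (Section 3).
- We prove that matching $|\mathcal X||\mathcal A|$ random stationary policies is almost surely the same as matching all of them, for full distributions and for any number of moments. We give lower bounds on this number (Section 4).
- We prove that $2|\mathcal X||\mathcal A|$ time-dependent test policies guarantee optimal planning among **all history-dependent policies, for any risk measure** (Section 4).
- We bound the loss from matching only $k$ moments for every law-invariant coherent risk measure, and prove a **matching lower bound for each spectral risk measure** (Section 5).

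### Notation

The probability measures on $\mathcal Z$ are denoted $\mathscr P(\mathcal Z)$, and the quantile function of $\mu\in\mathscr P(\mathbb R)$ is $F_\mu^{-1}$. A signed measure $\sigma$ has Jordan decomposition $\sigma^+-\sigma^-$, variation $|\sigma|$, and norm $\|\sigma\|=|\sigma|(\mathbb R)$. Convolution is written $*$, and logarithms are natural.

## 2 Background

Throughout, the state space $\mathcal X$ and action space $\mathcal A$ are finite, and $\gamma\in(0,1)$. A model consists of a transition kernel and a reward kernel, with the reward and next state independent given the state and action. The true model is $m^*=(\mathcal R,\mathcal P)$, and $\mathcal M$ is an arbitrary set of candidates $\tilde m=(\tilde{\mathcal R},\tilde{\mathcal P})$. In every model, rewards lie in $[-R_{\max},R_{\max}]$, with otherwise unrestricted laws. Returns then lie in $[-B,B]$, where $B=R_{\max}/(1-\gamma)$. The law of the return $\sum_h\gamma^hR_h$ from $x$ under $\pi$ is $\eta^\pi(x)$ in $m^*$ and $\eta^\pi_{\tilde m}(x)$ in $\tilde m$.

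We use four classes of randomized policies, $\mathbf\Pi\subseteq\mathbf\Pi_{\rm M}\subseteq\mathbf\Pi_{\rm S}\subseteq\mathbf\Pi_{\rm H}$.

- The *stationary* policies form the polytope $\mathbf\Pi=\mathscr P(\mathcal A)^{\mathcal X}$.
- A *Markov* policy $\pi\in\mathbf\Pi_{\rm M}$ is a sequence $(\pi_0,\pi_1,\dots)$ in $\mathbf\Pi$. Its *shift* is $\pi^+=(\pi_1,\pi_2,\dots)$.
- A *stock* policy $\pi\in\mathbf\Pi_{\rm S}$ draws $A_h\sim\pi_h(\cdot\mid X_h,S_h)$, where $S_h=\sum_{i<h}\gamma^iR_i$. This is the usual state augmentation for risk-sensitive control (Bäuerle and Ott, 2011; Pires et al., 2025).
- The class $\mathbf\Pi_{\rm H}$ contains all *history-dependent* policies.

### 2.1 Risk-sensitive reinforcement learning

A risk measure is any real-valued function $\rho$ of a compactly supported distribution, with larger values preferred. A policy $\pi$ is *$\varepsilon$-optimal at $x$ within a class $\mathcal C$* if $\rho(\eta^\pi(x))\ge\sup_{\pi'\in\mathcal C}\rho(\eta^{\pi'}(x))-\varepsilon$.

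The integrated quantile function satisfies (Rockafellar and Uryasev, 2002)

$$I_\mu(\tau)\triangleq\int_0^\tau F_\mu^{-1}(u)\,du=\max_{b\in\mathbb R}\big\{\tau b-\mathbb E_{Z\sim\mu}(b-Z)_+\big\},\qquad\tau\in[0,1]. \tag{1}$$

In particular it is convex in $\mu$. The conditional value at risk is ${\rm CVaR}_\tau(\mu)=I_\mu(\tau)/\tau$.

The *spectral* risk measures are the mixtures $\int{\rm CVaR}_\tau\,\kappa(d\tau)$ with $\kappa\in\mathscr P((0,1])$. Equivalently, they are the maps $\mu\mapsto\int_0^1F_\mu^{-1}\varphi$ with $\varphi$ a non-increasing probability density (Acerbi, 2002). We call $\rho$ *coherent* if it is an infimum of spectral risk measures. Every law-invariant coherent risk measure on bounded random variables over an atomless probability space has this form (Kusuoka, 2001; Jouini et al., 2006).

### 2.2 Model equivalence

For a set of policies $\Pi$ and $k\in\{1,2,\dots,\infty\}$, let

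$$\mathcal M_k(\Pi)\triangleq\big\{\tilde m\in\mathcal M:\ \eta^\pi_{\tilde m}(x)\text{ and }\eta^\pi(x)\text{ share their first }k\text{ moments},\ \forall\pi\in\Pi,\ x\in\mathcal X\big\}.$$

The case $k=1$ is proper value equivalence. Bounded laws are determined by their moments, so $k=\infty$ is the proper distribution equivalence of Kastner et al. (2023). The result we improve is their Theorem 4.3.

**Theorem 2.1** (Kastner et al., 2023). *If $\tilde m\in\mathcal M_\infty(\mathbf\Pi)$, then for every risk measure, a stationary policy that is optimal within $\mathbf\Pi$ in $\tilde m$ is also optimal within $\mathbf\Pi$ in $m^*$.*

For risk-neutral planning, Grimm et al. (2021) reduce the tests to the $|\mathcal A|^{|\mathcal X|}$ deterministic policies. They also show that agreement on these need not imply agreement on randomized ones. Letcher et al. (2026) recover the transition kernel from the action values of $|\mathcal X|$ generic reward functions. Our setting has a single reward, which is itself part of the model, and the kernel need not be identifiable.

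### 2.3 Moments in distributional reinforcement learning

Up to affine changes of coordinates, moments are the only finite families of expectations that are closed under Bellman updates (Rowland et al., 2019). Matching $k$ of them preserves any risk measure in their span (Kastner et al., 2023, Proposition 5.10).

Outside the span, the closest guarantee we know is that of Bringas Miranda et al. (2026), who build on Kong and Valiant (2017). Two laws on $[-B,B]$ that share $k$ moments satisfy $W_1\le12B/k$, where $W_p$ is the $p$-Wasserstein distance. This bounds the planning loss for ${\rm CVaR}_\tau$ by $24B/(\tau k)$. Kong and Valiant show that the order $1/k$ is sharp for $W_1$, which does not give a lower bound for any particular risk measure.

## 3 Limitations of stationary equivalence for risk-sensitive planning

We first examine whether Theorem 2.1 survives when the planner may use its history. Take $\gamma=\frac12$, actions $a_1,a_2$, and states $x,y,v,w$, together with an absorbing terminal state that pays nothing.

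| State, action | Reward | Next state |
|---|---|---|
| $x,a_1$ | $0$ | $y$ with probability $\frac18$, otherwise $v$ |
| $x,a_2$ | ${\rm Binomial}(3,\frac12)$ | $w$ |
| $w$, either | $0$ | $y$ |
| $v$, either | $2,4,6,8,10$ with probabilities $\frac1{28}(3,6,10,6,3)$ | terminal |
| $y,a_1$ | $0,8$ with probabilities $\frac14,\frac34$ | terminal |
| $y,a_2$ | $4,12$ with probabilities $\frac34,\frac14$ | terminal |

Let $\tilde m$ be this model with the two actions at $x$ exchanged. The identity $(1-z^2)^3=(1+z)^3(1-z)^3$, read in terms of generating functions, makes the two routes indistinguishable to stationary policies. Only the route through $w$, however, reveals part of the return before the decision at $y$.

**Proposition 3.1.** *In this example, $\eta^\pi_{\tilde m}=\eta^\pi$ for all $\pi\in\mathbf\Pi$. Nevertheless, every policy that is ${\rm CVaR}_{1/2}$-optimal at $x$ within $\mathbf\Pi_{\rm H}$ in $\tilde m$ falls short of the optimum in $m^*$ by at least $3/16$.*

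Stationary tests therefore miss something that a risk-sensitive planner needs. We next show that finitely many time-dependent tests supply it.

## 4 Distribution equivalence from finitely many policies

**Definition 4.1.** Let $N=|\mathcal X||\mathcal A|$. A *random stationary policy* is one whose law has a density on the polytope $\mathbf\Pi$, such as the uniform law. A *random Markov policy* is a sequence of independent random stationary policies. Let $\Pi_{\rm rand}$ consist of $N$ independent random stationary policies. Let $\Pi^{\rm M}_{\rm rand}$ consist of $N$ independent random Markov policies together with their $N$ shifts.

**Theorem 4.2.** *With probability one, simultaneously for every $\mathcal M$ and every $k\in\{1,2,\dots,\infty\}$,*

$$\mathcal M_k(\Pi_{\rm rand})=\mathcal M_k(\mathbf\Pi)\qquad\text{and}\qquad\mathcal M_k(\Pi^{\rm M}_{\rm rand})=\mathcal M_k(\mathbf\Pi_{\rm M}).$$

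The exceptional event depends only on $m^*$. The theorem therefore covers models fitted after the policies are drawn, even though the space of reward laws is infinite dimensional. The number of policies does not grow with $k$. The proof adapts the determinant argument for barycentric spanners (Awerbuch and Kleinberg, 2008) to formal power series.

Markov policies never look at past rewards. Even so, they test everything that matters to policies which look at the accumulated reward.

**Theorem 4.3.** $\mathcal M_\infty(\mathbf\Pi_{\rm M})=\mathcal M_\infty(\mathbf\Pi_{\rm S})$.

Call a problem *layered* if $\mathcal X$ has a partition $\mathcal X_0,\dots,\mathcal X_H$ with the following property. In $m^*$ and in every candidate model, transitions lead from each layer to the next, and the states of the last layer are absorbing and pay nothing. This describes finite-horizon problems whose state includes the time. We can now state our main result.

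**Theorem 4.4.** *With probability one, the following hold for every risk measure, every state $x$ and every $\varepsilon\ge0$.*

1. *If $\tilde m\in\mathcal M_\infty(\Pi_{\rm rand})$, a stationary policy that is $\varepsilon$-optimal at $x$ within $\mathbf\Pi$ in $\tilde m$ has the same property in $m^*$.*
2. *If $\tilde m\in\mathcal M_\infty(\Pi^{\rm M}_{\rm rand})$, a stock policy that is $\varepsilon$-optimal at $x$ within $\mathbf\Pi_{\rm S}$ in $\tilde m$ is $\varepsilon$-optimal at $x$ within $\mathbf\Pi_{\rm H}$ in $m^*$.*
3. *In a layered problem, the conclusion of part 2 already holds for every $\tilde m\in\mathcal M_\infty(\Pi_{\rm rand})$.*

Part 1 weakens the hypothesis of Theorem 2.1. Part 3 both weakens its hypothesis and strengthens its conclusion. Proposition 3.1 shows that the time-dependent tests in part 2 cannot be replaced by stationary ones.

No choice of stationary test policies does much better than sampling, even with full knowledge of $m^*$.

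**Proposition 4.5.** *Let $|\mathcal X|\ge3$ and $|\mathcal A|\ge2$, and let $\mathcal M$ contain all models.*

1. *For some $m^*$, every $\Pi\subseteq\mathbf\Pi$ with $|\Pi|<|\mathcal X||\mathcal A|$ has $\mathcal M_1(\Pi)\ne\mathcal M_1(\mathbf\Pi)$.*
2. *For some $m^*$, every $\Pi\subseteq\mathbf\Pi$ with $|\Pi|<(|\mathcal X|-2)|\mathcal A|$ admits a model $\tilde m\in\mathcal M_\infty(\Pi)$ and a risk measure for which the conclusion of Theorem 2.1 fails.*

## 5 Moment equivalence

We now suppose that only $k<\infty$ moments are matched. The resulting loss is governed by the value of $\rho$ at a single distribution.

**Definition 5.1.** Let $L$ have the Laplace density $\frac12e^{-|z|}$, and let $\mathcal L_k$ be the law of $L/k$ clipped to $[-1,1]$. The *Laplace premium* of $\rho$ is

$$\Lambda_k(\rho)\triangleq-\rho(\mathcal L_k).$$

Since $\mathcal L_k$ has mean zero, this is what the agent would pay to avoid a fair gamble of scale $1/k$.

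**Theorem 5.2.** *With probability one, for every finite $k$, every $\tilde m\in\mathcal M_k(\Pi_{\rm rand})$ and every coherent $\rho$,*

$$\big|\rho(\eta^\pi_{\tilde m}(x))-\rho(\eta^\pi(x))\big|\le52\,B\,\Lambda_k(\rho)\qquad\forall\pi\in\mathbf\Pi,\ x\in\mathcal X.$$

*Hence a stationary policy that is $\varepsilon$-optimal at $x$ within $\mathbf\Pi$ in $\tilde m$ is $(\varepsilon+104B\Lambda_k(\rho))$-optimal at $x$ within $\mathbf\Pi$ in $m^*$. The same holds for Markov policies, with $\Pi^{\rm M}_{\rm rand}$ and $\mathbf\Pi_{\rm M}$.*

The analytic input is a bound of order $p/k$ on $W_p$. It comes from smoothing with powers of the Fejér kernel, as Borda and Cuenin (2025) do on the torus. The harder direction is that the resulting bound is attained by each spectral risk measure separately.

**Theorem 5.3.** *There is a universal constant $c>0$ with the following property. For every spectral $\rho$, every finite $k$, and every $\gamma$ and $R_{\max}$, there are a finite MDP, a state $x$, and a model $\tilde m$ such that:*

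- *$\tilde m$ matches the first $k$ return moments of every policy from every state;*
- *every policy that is optimal at $x$ in $\tilde m$ falls short of the optimum in $m^*$ by at least $c\,B\,\Lambda_k(\rho)$.*

*Optimality may be taken within any of the four policy classes.*

The worst-case loss is thus $\Theta(B\Lambda_k(\rho))$, uniformly in $k$ and in spectral $\rho$. The lower bound of Kastner et al. (2023, Proposition 3.2) concerns $k=1$ and relies on unfavourable tie-breaking in the model. Theorem 5.3 has neither restriction.

**Example 5.4.** For $\tau\le\frac12$, inequality (4) below shows that the worst-case loss for ${\rm CVaR}_\tau$ is

$$\Theta\Big(B\min\Big\{1,\frac{\log(1/\tau)}k\Big\}\Big).$$

For $\varepsilon/B$ below a universal constant, $\Theta((B/\varepsilon)\log(1/\tau))$ moments are therefore necessary and sufficient for loss $\varepsilon$. The $W_1$ bound of Section 2.3 asks for order $B/(\varepsilon\tau)$.

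**Example 5.5.** The spectral risk measure with $\varphi(u)=\beta u^{\beta-1}$, $0<\beta<1$, is not Lipschitz in $W_1$. It still has loss $O(B/(\beta k))$, because $\Lambda_k(\rho)\le k^{-1}\int_0^1\varphi(u)\log(1/u)\,du=1/(\beta k)$.

## 6 Conclusion

Distribution equivalence is defined through a continuum of policies, but $|\mathcal X||\mathcal A|$ random ones determine it. Allowing the test policies to vary with time extends its planning guarantee to history-dependent behaviour. When only $k$ moments are matched, the worst-case loss for a spectral risk measure is, up to constants, the premium it assigns to a clipped Laplace gamble of scale $B/k$. For exact matching of moments, these results answer the questions of Kastner et al. (2023) on sampled policies and on risk measures outside the span.

## Appendix A: Proofs

### A.1 Section 3 proofs

**Proof of Proposition 3.1.** Whichever action is taken at $x$, always playing $a_1$ at $y$ gives the return law $\nu_1$, and always playing $a_2$ at $y$ gives $\nu_2$. As vectors of masses on $\{0,\dots,6\}$,

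$$\nu_1=\tfrac1{32}(1,3,6,10,9,3,0),\qquad\nu_2=\tfrac1{32}(0,3,9,10,6,3,1).$$

A stationary policy therefore has return law $\pi(a_1|y)\nu_1+\pi(a_2|y)\nu_2$ from $x$ in both models. From the other states the models coincide.

Both $\nu_1$ and $\nu_2$ have ${\rm CVaR}_{1/2}$ equal to $33/16$. After $a_1$ at $x$ in $m^*$, only one history leads to $y$. Every continuation thus yields a mixture of $\nu_1$ and $\nu_2$, whose value is at most $33/16$ by convexity.

After $a_2$ at $x$ in $m^*$, play $a_1$ at $y$ exactly when $R_0\le1$. The return law is $\frac1{32}(1,3,3,18,3,3,1)$, with value $36/16$.

The optimum is attained, since only finitely many action probabilities matter. By convexity, an optimal policy takes the route through $w$ with probability one. In $\tilde m$ this means playing $a_1$ at $x$, which earns at most $33/16$ in $m^*$. ∎

### A.2 Section 4 proofs

**Proof of Theorem 4.2.** We treat both cases together. Let $\mathcal C$ be $\mathbf\Pi$ or $\mathbf\Pi_{\rm M}$, and let $\pi^1,\dots,\pi^N$ be the independent random policies. A stationary policy has $\pi_0=\pi^+=\pi$.

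Let $\Phi^\pi_x$ and $M_{x,a}$ be the moment generating functions of $\eta^\pi(x)$ and $\mathcal R(x,a)$, viewed in the ring $\mathbb R[[t]]$ of formal power series. Tildes denote the same objects for $\tilde m$. The Bellman equation reads

$$\Phi_x^\pi(t)=\sum_{a,y}\pi_0(a|x)\,M_{x,a}(t)\,\mathcal P(y|x,a)\,\Phi_y^{\pi^+}(\gamma t). \tag{2}$$

Define vectors in $\mathbb R[[t]]^N$, indexed by $(a,y)$, by

$$u_x^\pi(a,y)=\pi_0(a|x)\,\Phi_y^{\pi^+}(\gamma t),\qquad\Delta_x(a,y)=\tilde M_{x,a}\tilde{\mathcal P}(y|x,a)-M_{x,a}\mathcal P(y|x,a).$$

The vectors $u^\pi_x$ do not depend on $\tilde m$. By (2), the error $E_x^\pi=\tilde\Phi_x^\pi-\Phi_x^\pi$ satisfies

$$E_x^\pi(t)=\langle\Delta_x,u_x^\pi\rangle+\sum_{a,y}\pi_0(a|x)\,\tilde M_{x,a}(t)\,\tilde{\mathcal P}(y|x,a)\,E_y^{\pi^+}(\gamma t). \tag{3}$$

*Step 1. Almost surely, for all $x$ and all $\pi\in\mathcal C$, the vector $u_x^\pi$ is a linear combination of $u_x^{\pi^1},\dots,u_x^{\pi^N}$ with coefficients in $\mathbb R[[t]]$.*

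Fix $x$. Let $r\le N$ be the dimension of the span of $\{u_x^\pi:\pi\in\mathcal C\}$ over the field of formal Laurent series. Choose $r$ coordinates such that the projection of this span onto them is injective. For an $r$-tuple of policies, let $D\in\mathbb R[[t]]$ be the determinant of their projected vectors.

Some tuple has $D\ne0$. Let $v$ be the least order of vanishing of $D$ over all tuples. Let $f:\mathcal C^r\to\mathbb R$ be the coefficient of $t^v$ in $D$, so that $f\not\equiv0$. It is a polynomial in the first decision rules of the policies and in finitely many return moments of their shifts. We claim that $f(\pi^1,\dots,\pi^r)\ne0$ almost surely.

In the stationary case, let $c_j$ be the vector of $t^j$-coefficients of $\Phi^\pi$, and let $P^\pi$ be the state transition matrix. For $j\ge1$, (2) expresses $(I-\gamma^jP^\pi)c_j$ as a polynomial in $\pi,c_0,\dots,c_{j-1}$. Thus $f$ is a rational function whose denominator does not vanish on $\mathbf\Pi^r$. Its zero set is Lebesgue null.

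In the Markov case, changing the decision rules from time $T$ onwards changes each fixed moment by $O(\gamma^T)$, uniformly over policies. Take a tuple at which $f\ne0$, and take $T$ so large that $f$ stays nonzero under all such changes. For any fixed rules from time $T$ onwards, $f$ is then a polynomial in the earlier rules that does not vanish identically on their polytope. Fubini's theorem proves the claim.

So $D(\pi^1,\dots,\pi^r)$ almost surely has order exactly $v$. By Cramer's rule and the injectivity of the projection,

$$u_x^\pi=\sum_{i=1}^r\frac{D(\pi^1,\dots,\pi^{i-1},\pi,\pi^{i+1},\dots,\pi^r)}{D(\pi^1,\dots,\pi^r)}\,u_x^{\pi^i}.$$

Each numerator has order at least $v$, so each ratio lies in $\mathbb R[[t]]$. There are finitely many states, so Step 1 follows.

*Step 2. On this event, the equivalence classes coincide.*

Let $k$ be finite, and let $\tilde m$ match $k$ moments on the test set. Then $E^{\pi^i}$ and $E^{(\pi^i)^+}$ vanish modulo $t^{k+1}$. By (3), so does $\langle\Delta_x,u_x^{\pi^i}\rangle$. By Step 1, so does $\langle\Delta_x,u_x^\pi\rangle$ for every $\pi\in\mathcal C$.

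Let $1\le j\le k$, and suppose that all $E_x^\pi$ vanish modulo $t^j$, as they do for $j=1$. Let $e_j$ be the supremum over $x$ and $\pi\in\mathcal C$ of the absolute value of the $t^j$-coefficient of $E^\pi_x$. It is finite because returns are bounded. Equation (3) gives $e_j\le\gamma^je_j$, so $e_j=0$. By induction, $\tilde m\in\mathcal M_k(\mathcal C)$.

The reverse inclusion is trivial, and intersecting over $k$ gives the case $k=\infty$. ∎

**Proof of Theorem 4.3.** Only the inclusion $\subseteq$ needs proof. For a stock policy $\pi$, let $Z_h^\pi(y,s)$ be the law in $m^*$ of the final stock $S_\infty$, when the process starts at time $h$ from $(X_h,S_h)=(y,s)$. Let $K_h(y,s,a)$ be the law of $(X_{h+1},S_{h+1})$ after action $a$ at $(y,s)$.

For a compactly supported finite signed measure $\sigma=(\sigma_y)_{y\in\mathcal X}$ on $\mathcal X\times\mathbb R$, put $\langle\sigma,Z_h^\pi\rangle=\sum_y\int Z_h^\pi(y,s)\,\sigma_y(ds)$. Among such measures, define the linear space

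$$\mathcal N_h=\{\sigma:\langle\sigma,Z_h^{\pi'}\rangle=0\ \ \forall\pi'\in\mathbf\Pi_{\rm M}\}.$$

Markov policies satisfy $Z_h^{\pi'}(y,s)=\delta_s*Z_h^{\pi'}(y,0)$, so $\mathcal N_h$ is invariant under translation of the stock. In Steps 1 and 2, $\pi$ is a stock policy that ignores the stock from some time $H$ onwards.

*Step 1. Every $\sigma\in\mathcal N_h$ satisfies $\langle\sigma,Z_h^\pi\rangle=0$.*

This holds for $h\ge H$ by definition, and we proceed by backward induction. Let $\sigma\in\mathcal N_h$, and fix an action $a_0$. Compare two Markov policies that differ only at time $h$ in state $y$, where one plays $a$ and the other plays $a_0$. This gives

$$\sigma_y*\big\langle K_h(y,0,a)-K_h(y,0,a_0),\,Z_{h+1}^{\pi'}\big\rangle=0\qquad\forall\pi'\in\mathbf\Pi_{\rm M}.$$

Both factors are compactly supported. Their Fourier transforms are entire functions with product zero, so one factor is zero.

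Suppose $\sigma_y\ne0$. Then the second factor vanishes for every $\pi'$. By translation invariance,

$$K_h(y,s,a)-K_h(y,s,a_0)\in\mathcal N_{h+1}\qquad\forall s,\ a.$$

By the induction hypothesis, $\langle K_h(y,s,a),Z_{h+1}^\pi\rangle$ does not depend on $a$. It therefore equals $Z_h^\pi(y,s)$.

States with $\sigma_y=0$ contribute nothing, so

$$\langle\sigma,Z_h^\pi\rangle=\langle\sigma',Z_{h+1}^\pi\rangle,\qquad\text{where }\ \sigma'=\sum_y\int K_h(y,s,a_0)\,\sigma_y(ds).$$

Testing $\sigma$ against the Markov policies that play $a_0$ at time $h$ shows that $\sigma'\in\mathcal N_{h+1}$. A second use of the induction hypothesis completes the step.

*Step 2. If $\tilde m\in\mathcal M_\infty(\mathbf\Pi_{\rm M})$, then $\tilde Z_h^\pi=Z_h^\pi$ for all $h$.*

For Markov $\pi'$, the law $Z_h^{\pi'}(y,s)$ is the image of the return law of $(\pi'_h,\pi'_{h+1},\dots)$ under $z\mapsto s+\gamma^hz$. Hence $\tilde Z_h^{\pi'}=Z_h^{\pi'}$ for every $h$, which proves the assertion for $h\ge H$. Letting $\pi'$ play $a$ at time $h$ also shows that $\tilde K_h(y,s,a)-K_h(y,s,a)\in\mathcal N_{h+1}$. If the assertion holds at $h+1$, Step 1 gives

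$$\tilde Z_h^\pi(y,s)-Z_h^\pi(y,s)=\sum_a\pi_h(a|y,s)\,\big\langle\tilde K_h(y,s,a)-K_h(y,s,a),\,Z_{h+1}^\pi\big\rangle=0.$$

*Step 3. General stock policies.*

Replace the actions of a stock policy from time $H$ onwards by $a_0$. In either model, this moves the return law by at most $2B\gamma^H$ in $W_1$. Apply Step 2 and let $H\to\infty$. ∎

**Proof of Theorem 4.4.** Work on the event of Theorem 4.2. In part 1, every stationary policy has the same return law in both models, and the claim follows.

In part 2, Theorems 4.2 and 4.3 give the same equality for every stock policy. It remains to show that stock policies attain every return law from $x$ that history-dependent policies attain. This is the argument of Strauch (1966). Given a history-dependent policy started at $x$, set $\pi_h(a|y,s)=\mathbb P(A_h=a\mid X_h=y,S_h=s)$. By induction, $(X_h,S_h)$ has the same law under both policies for every $h$, and $S_h$ converges to the return.

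In part 3, fix the initial state. Each state outside the last layer can be visited at only one time, which is the same in both models. Every Markov policy therefore acts, in both models, as one and the same stationary policy until the last layer. Thus $\mathcal M_\infty(\mathbf\Pi)=\mathcal M_\infty(\mathbf\Pi_{\rm M})$, and the proof of part 2 applies. ∎

**Proof of Proposition 4.5.** Rescale so that $R_{\max}=1$. Let $n=|\mathcal X|$, and fix a state $x$ and an action $a_1$.

*Part 1.* Let $x$ pay nothing and lead to a uniformly random state. Let each $y\ne x$ be absorbing, paying $1-\gamma$ for $a_1$ and zero otherwise. The expected returns are $V^\pi(y)=\pi(a_1|y)$ and $V^\pi(x)=\beta\sum_{y\ne x}V^\pi(y)$, where $\beta=\gamma/(n-\gamma)$. Since $\beta(n-1)\ne1$, the vector $(V^\pi(y)-V^\pi(x))_{y\ne x}$ ranges over a set with nonempty interior. It does not depend on $\pi(\cdot|x)$.

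Change the reward at $(x,a)$ to $r_a$, and move transition probability $d_{ay}$ from $x$ to each $y\ne x$. For small parameters of either sign, this defines a model. It has the same expected returns as $m^*$ under $\pi$ exactly when

$$\sum_a\pi(a|x)\Big(r_a+\gamma\sum_{y\ne x}d_{ay}\big(V^\pi(y)-V^\pi(x)\big)\Big)=0.$$

There are $n|\mathcal A|$ unknowns, so fewer equations have arbitrarily small nonzero solutions. By the first paragraph, only the zero vector solves the equation for every $\pi\in\mathbf\Pi$.

*Part 2.* Use the states $x,y_1,\dots,y_{n-2}$ and an absorbing terminal state that pays nothing. Let $x$ pay nothing and lead uniformly to one of the other states. Let $y_j$ pay $1$ for $a_1$ and zero otherwise, and then terminate. The return from $x$ is $\gamma$ with probability $p(\pi)=\sum_j\pi(a_1|y_j)/(n-1)$, and is zero otherwise.

At $(x,a)$, move probability $d_{aj}$ from the terminal state to $y_j$. This changes $p$ to

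$$\tilde p(\pi)=p(\pi)+\sum_{a,j}d_{aj}\,\pi(a|x)\,\pi(a_1|y_j).$$

There are $(n-2)|\mathcal A|$ unknowns, so some $d\ne0$ gives $\tilde p=p$ on $\Pi$. Choose $\pi^\circ$ in the relative interior of $\mathbf\Pi$ with $\tilde p(\pi^\circ)\ne p(\pi^\circ)$. Scale $d$ down until it defines a model and $\tilde p(\pi^\circ)$ lies in the range of $p$. This model belongs to $\mathcal M_\infty(\Pi)$.

Take $\rho(\nu)=-|\nu(\{\gamma\})-\tilde p(\pi^\circ)|$. All policies tie at states other than $x$. At $x$, the policy $\pi^\circ$ is optimal in $\tilde m$ but not in $m^*$. ∎

### A.3 Section 5 proofs

For $0<\tau\le\frac12$, define

$$g_k(\tau)=g_k(1-\tau)=\tau\min\Big\{1,\frac1k\log\frac e{2\tau}\Big\},$$

and set $g_k(1)=0$. We first check that

$$(1-e^{-1})\,g_k(\tau)\le-I_{\mathcal L_k}(\tau)\le g_k(\tau),\qquad\tau\in(0,1]. \tag{4}$$

By symmetry we may take $\tau\le\frac12$. Then $-I_{\mathcal L_k}(\tau)=\tau\,\mathbb E\min\{1,(\ell+Y)/k\}$, where $\ell=\log\frac1{2\tau}$ and $Y$ is standard exponential. Jensen's inequality gives the upper bound. For the lower bound, the integrand is at least $\min\{1,Y\}\min\{1,(\ell+1)/k\}$, and $\mathbb E\min\{1,Y\}=1-e^{-1}$.

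The next lemma is an interval version of the smoothing argument of Borda and Cuenin (2025). We include the proof to fix the constant.

**Lemma A.1.** *If $\mu,\nu\in\mathscr P([-1,1])$ share their first $k$ moments, then $W_{2p}(\mu,\nu)\le12p/k$ for every integer $p\ge1$.*

*Proof.* Let $n=\lfloor k/(p+1)\rfloor+1$ and $f(u)=\sum_{j<n}e^{iju}$. Let $\xi$ be a random angle with density proportional to $|f|^{2p+2}$, a trigonometric polynomial of degree at most $k$.

The function $f^{p+1}$ has at most $(p+1)n$ nonzero Fourier coefficients, and they sum to $n^{p+1}$. By Parseval and Cauchy–Schwarz, the mean of $|f|^{2p+2}$ over the circle is at least $n^{2p+1}/(p+1)$. Also $|1-e^{iu}||f(u)|\le2$, and $|f|^2$ has mean $n$. Hence $\mathbb E|1-e^{i\xi}|^{2p}\le(p+1)(2/n)^{2p}$. Using $(p+1)^{1/(2p)}\le\sqrt2$ and $n>k/(2p)$, we obtain

$$\|1-e^{i\xi}\|_{2p}\le6p/k.$$

Let $\Theta_\mu=\pm\arccos Z$, where $Z\sim\mu$, the fair sign and $\xi$ are independent. Define $\Theta_\nu$ likewise. The $j$th Fourier coefficient of $\Theta_\mu$ is the $\mu$-expectation of the Chebyshev polynomial of degree $|j|$. The coefficients of $\Theta_\mu$ and $\Theta_\nu$ therefore agree for $|j|\le k$, while those of $\xi$ vanish for $|j|>k$.

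It follows that $\cos(\Theta_\mu+\xi)$ and $\cos(\Theta_\nu+\xi)$ have the same law. Since $|\cos(\Theta+\xi)-\cos\Theta|\le|1-e^{i\xi}|$, this law is within $6p/k$ of both $\mu$ and $\nu$ in $W_{2p}$. ∎

**Proof of Theorem 5.2.** Let $\mu,\nu$ be as in Lemma A.1, and let $D=F_\mu^{-1}-F_\nu^{-1}$. Then $\|D\|_{2p}=W_{2p}(\mu,\nu)$, $|D|\le2$, and $\int_0^1D=0$.

Let $U\subseteq[0,1]$ have measure $\tau\in(0,\frac12]$, and take $p=\lfloor\log\frac e{2\tau}\rfloor\ge1$. Since $\log(1/\tau)\le2p$, Hölder's inequality gives

$$\int_U|D|\le\min\Big\{2\tau,\ \tau^{1-1/(2p)}\frac{12p}k\Big\}\le12e\,g_k(\tau).$$

Apply this to the shorter of the two intervals into which a level $\tau$ divides $[0,1]$. Together with (4), this yields

$$|I_\mu(\tau)-I_\nu(\tau)|\le-52\,I_{\mathcal L_k}(\tau)\qquad\forall\tau\in(0,1].$$

If $\rho=\inf_{\kappa\in\mathcal K}\int{\rm CVaR}_\tau\,\kappa(d\tau)$, then

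$$|\rho(\mu)-\rho(\nu)|\le\sup_{\kappa\in\mathcal K}\int\frac{-52\,I_{\mathcal L_k}(\tau)}\tau\,\kappa(d\tau)=52\,\Lambda_k(\rho).$$

By Theorem 4.2, this applies to the laws of the return divided by $B$ in the two models, for every policy of the relevant class. Positive homogeneity of $\rho$ gives the first claim. Applying it to the chosen policy and to each competitor gives the second. ∎

For the lower bound, we need to move an atom to the right while preserving $k$ moments, and to leave very little mass on its left. Fix $\theta=10^{-8}/(48e^2)$.

**Lemma A.2.** *Let $1\le\ell\le k$ be integers, let $|y|\le\frac12$, and put $d=\theta\ell/k$. There is a finitely supported signed measure $\sigma$ on $[-1,1]$ such that:*

1. *$\int q\,d\sigma=q(y)$ for every polynomial $q$ of degree at most $k$;*
2. *$\|\sigma\|\le10^\ell$;*
3. *$|\sigma|([-1,b))\le10^{-8\ell}\exp\big(-k(y-b)_+^2/4\big)$ for every $b\le y+d$.*

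*Proof.* Write $\|f\|$ for the supremum of $|f|$ on $[-1,1]$. We use Bernstein's growth inequality (see DeVore and Lorentz, 1993). A polynomial $f$ of degree at most $n$ satisfies

$$|f(\cos(u+iv))|\le e^{n|v|}\|f\|,\qquad u,v\in\mathbb R. \tag{5}$$

Let $\deg f\le4k$ and $r=\ell/(4k)\le\frac14$. Suppose $z=\cos(u+iv)$ has $|z-y|\le r$. Then $|\cos u|\le|\operatorname{Re}z|\le\frac34$, so $|\sin u|\ge\frac12$ and $|v|\le2|\operatorname{Im}z|\le2r$. Thus $|f|\le e^{2\ell}\|f\|$ on this disc.

Let $Q$ be the Taylor polynomial of $f$ at $y$ of degree $\ell-1$. Since $2d=8\theta r$, Cauchy's estimates give $|f-Q|\le2(8e^2\theta)^\ell\|f\|$ on the interval $U=[y+d,y+2d]$.

The increasing affine map from $U$ onto $[-1,1]$ sends $y$ to $-3$. So (5) gives $|Q(y)|\le(3+\sqrt8)^{\ell-1}\max_U|Q|\le6^{\ell-1}\max_U|Q|$. As $Q(y)=f(y)$,

$$|f(y)|\le6^\ell\max_U|f|+10^{-8\ell}\|f\|. \tag{6}$$

On real polynomials of degree at most $4k$, consider the functionals $f\mapsto\int f\,d(\lambda+\zeta)$. Here $\lambda$ and $\zeta$ are finitely supported signed measures on $U$ and $[-1,1]$ respectively, with $\|\lambda\|\le6^\ell$ and $\|\zeta\|\le10^{-8\ell}$. These functionals form a convex set, which is compact by Carathéodory's theorem. Its support function is the right side of (6), so it contains evaluation at $y$. Fix the corresponding $\lambda$ and $\zeta$.

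Let $w(z)=(1-(z-y)^2/4)^k$. Then $w(y)=1$, and $0\le w(z)\le e^{-k(z-y)^2/4}$ on $[-1,1]$. Put $\sigma=w\cdot(\lambda+\zeta)$. Taking $f=qw$ gives property 1, and the norm bounds give property 2. Property 3 holds because $\lambda$ has no mass below $y+d$. ∎

Call $(\mu_0,\mu_1)$ a *matched pair* if both are finitely supported laws on $[-1,1]$ and they share their first $k$ moments. Their average $\bar\mu$ has these moments too. The *gap* of the pair is

$$J(\tau)=I_{\mu_0}(\tau)+I_{\mu_1}(\tau)-2I_{\bar\mu}(\tau).$$

By convexity, $J\ge0$. This lets us integrate over $\tau$ without cancellation.

**Lemma A.3.** *There are universal constants $C_0,c_0>0$ such that, for every $k$, some list of at most $C_0$ matched pairs has gaps summing to at least $c_0\,g_k(\tau)$ at every $\tau\in(0,1]$.*

*Proof.* Reflecting a pair through the origin replaces $J(\tau)$ by $J(1-\tau)$. It therefore suffices to give a list of bounded length such that, at each $\tau\le\frac12$, one of its pairs has $J(\tau)\ge c_0g_k(\tau)$.

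For $0<s\le\tau\le\frac12$, formula (1) gives $2I_{\bar\mu}(\tau)\le I_{\mu_0}(\tau+s)+I_{\mu_1}(\tau-s)$. Hence $J(\tau)\ge\int_{\tau-s}^\tau F_{\mu_1}^{-1}-\int_\tau^{\tau+s}F_{\mu_0}^{-1}$, and so

$$\mu_0([-1,y])\ge\tau+s\ \text{ and }\ \mu_1([-1,y+d))\le\tau-s\quad\Longrightarrow\quad J(\tau)\ge sd. \tag{7}$$

Put $\ell_j=2^j$ and $\alpha_j=10^{-4\ell_j}$, so that $\alpha_{j+1}=\alpha_j^2$. Let $j^*$ be the least $j\ge0$ with $\ell_j>k/2304$. We treat three ranges of levels.

*Central levels: $\alpha_0/2\le\tau\le\frac12$.* Take $\sigma$ from Lemma A.2 with $\ell=1$ and $y=0$. For each multiple $u$ of $\alpha_0/4$ in $[0,\frac12]$, let

$$\mu_0=u\delta_{-1}+\alpha_0(\delta_0+\sigma^-)+\beta\delta_1,\qquad\mu_1=u\delta_{-1}+\alpha_0\sigma^++\beta\delta_1.$$

By properties 1 and 2, a single $\beta\ge0$ normalizes both measures, and the pair is matched. We have $\mu_0([-1,0])\ge u+\alpha_0$ and $\mu_1([-1,\theta/k))\le u+\alpha_0^3$.

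For $\tau\in[u+\alpha_0/4,\,u+\alpha_0/2]$, apply (7) with $s=\alpha_0/8$. Since $g_k\le1/(2k)$, this gives $J(\tau)\ge\alpha_0\theta/(8k)\ge(\alpha_0\theta/4)\,g_k(\tau)$. These intervals cover the range, and their number does not depend on $k$.

*Intermediate levels: $\alpha_{j^*}/2<\tau<\alpha_0/2$.* This range is empty if $j^*=0$. For $0\le j<j^*$, put

$$y_j=-24\sqrt{\ell_j/k}\in[-\tfrac12,0],\qquad b_j=y_j+\theta\ell_j/k,$$

and take $\sigma_j$ from Lemma A.2 with $\ell_j$ and $y_j$. Let $E$ be either the set of even indices or the set of odd indices below $j^*$, and define

$$\mu_0=\sum_{i\in E}\alpha_i(\delta_{y_i}+\sigma_i^-)+\beta\delta_1,\qquad\mu_1=\sum_{i\in E}\alpha_i\sigma_i^++\beta\delta_1.$$

Since $\alpha_i\|\sigma_i\|\le\alpha_i^{3/4}$ and $\sum_i\alpha_i^{3/4}<1$, some $\beta\ge0$ makes this a matched pair. Fix $j\in E$. The mass $\mu_1([-1,b_j))$ has three sources.

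- Indices $i\ge j+2$ contribute at most $\sum_{i\ge j+2}\alpha_i^{3/4}\le2\alpha_j^3$.
- The index $j$ contributes at most $\alpha_j^3$, by property 3.
- For $i\le j-2$, we have $y_i-b_j\ge11\sqrt{\ell_j/k}$. Property 3 gives $|\sigma_i|([-1,b_j))\le e^{-121\ell_j/4}\le\alpha_j^3$. As $\sum_i\alpha_i<1$, these indices contribute at most $\alpha_j^3$ in total.

Thus $\mu_1([-1,b_j))\le4\alpha_j^3\le\alpha_{j+1}/4$, while $\mu_0([-1,y_j])\ge\alpha_j$. For $\tau\in[\alpha_{j+1}/2,\,\alpha_j/2]$, apply (7) with $s=\tau/2$. On this interval $\log\frac e{2\tau}\le20\ell_j$, so

$$J(\tau)\ge\frac{\theta\tau\ell_j}{2k}\ge\frac\theta{40}\,g_k(\tau).$$

The two choices of $E$ cover the range.

*Extreme levels: $\tau\le\alpha_{j^*}/2$.* Here $2\tau\le10^{-4k/2304}\le e^{-k/256}$. Define the constant $d_*>0$ by $(2+d_*)/(2-d_*)=\cosh(1/256)$. After an affine change of variable, (5) gives

$$|q(-1)|\le e^{k/256}\max_{[-1+d_*,1]}|q|\qquad\text{whenever }\deg q\le k.$$

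The duality argument of Lemma A.2 then represents evaluation at $-1$ on these polynomials by a finitely supported $\sigma$ on $[-1+d_*,1]$, with $\|\sigma\|\le e^{k/256}$. The laws

$$\mu_0=(\delta_{-1}+\sigma^-)/\|\sigma^+\|,\qquad\mu_1=\sigma^+/\|\sigma^+\|$$

form a matched pair with $\mu_0(\{-1\})\ge2\tau$ and $\mu_1([-1,-1+d_*))=0$. By (7) with $s=\tau$, we get $J(\tau)\ge d_*\tau\ge d_*g_k(\tau)$. ∎

**Proof of Theorem 5.3.** Write $\rho=\int{\rm CVaR}_\tau\,\kappa(d\tau)$. We may assume $\Lambda_k(\rho)>0$. Summing over the pairs of Lemma A.3 and using (4),

$$\sum_{\rm pairs}\ \sum_{i=0,1}\big(\rho(\mu_i)-\rho(\bar\mu)\big)=\sum_{\rm pairs}\int\frac{J(\tau)}\tau\,\kappa(d\tau)\ge c_0\int\frac{g_k(\tau)}\tau\,\kappa(d\tau)\ge c_0\Lambda_k(\rho).$$

The left side has at most $2C_0$ terms. Hence some matched pair $(\mu,\nu)$ satisfies $\rho(\mu)-\rho(\nu)\ge c_0\Lambda_k(\rho)/(2C_0)$.

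We build an MDP with two actions. At the state $x$, action $a_1$ draws $Z\sim\mu$ and action $a_2$ draws $Z\sim\nu$.

- If $\gamma\le\frac12$, the agent receives $R_{\max}Z$ and moves to an absorbing state that pays nothing.
- If $\gamma>\frac12$, it receives nothing and moves to an absorbing state that pays $R_{\max}Z$ at every step. Finitely many such states suffice.

In both cases the return is $B'Z$, where $B'=\max\{\gamma,1-\gamma\}B\ge B/2$.

Let $\tilde m$ exchange the two actions at $x$. In either model, every return law from $x$ is a mixture of $\mu$ and $\nu$ scaled by $B'$, and the models coincide from all other states. Thus $\tilde m$ matches $k$ moments for every policy.

Since $\rho$ is convex in the distribution and $\rho(\mu)>\rho(\nu)$, every policy that is optimal at $x$ in $\tilde m$ plays $a_2$ there with probability one. In $m^*$, it falls short of playing $a_1$ by

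$$B'\big(\rho(\mu)-\rho(\nu)\big)\ge\frac{c_0}{4C_0}\,B\,\Lambda_k(\rho).\qquad∎$$

## Appendix B: Limitations and future work

Our results assume finite state and action spaces and bounded rewards, which the proof of Theorem 2.1 does not need. They also assume exact matching. Theorem 4.2 does not control the conditioning of its determinants, so a version that tolerates estimation error may require designed test policies.

The constant in Theorem 5.3 is very small, and the number of states in its construction may grow with $k$. The theorem identifies the order of the loss over all finite MDPs, and leaves open the best constant and the loss for a fixed number of states.

Finally, Theorem 4.3 uses entire return distributions. We do not know the sharp loss for history-dependent planning when only $k$ moments of Markov policies are matched.
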